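\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rsum}{\sideset{}{'}\sum}
\newcommand{\Step}[2]{\medskip\noindent\textbf{Step #1} (#2).}

\title{Near-Optimal Trajectories and Gains from Trade\\ in Finite Zero-Sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies zero-sum stochastic games with finitely many states and actions, all publicly observed. We determine, up to a public lottery at the outset, every limit trajectory of state-action frequencies that asymptotically optimal strategies can generate as the horizon grows. These trajectories are given by an explicit linear system built from the limit value. It follows that all asymptotically optimal profiles have the \textit{constant payoff property} if and only if the game does not contain a finite pattern that we call a \textit{loan}. Loans also decide whether the two opponents can trade over time, when their discount factors vanish with a fixed ratio different from one. If there is a loan to the less patient player, then from some states there are approximate equilibria in which both players do strictly better than the value in the limit. If there is none and the ratio is close enough to one, all equilibrium payoffs tend to the value.
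\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game \cite{SH53}, two opponents repeatedly choose actions. Together with a state variable, these actions determine the amount $g_m$ that Player 2 pays to Player 1 at stage $m$, and the law of the next state. Throughout the paper, states and actions are finite in number and publicly observed. The \textit{$n$-stage game} evaluates a play by $\frac1n\sum_{m\le n}g_m$, and the \textit{$\lambda$-discounted game} by $\sum_m\lambda(1-\lambda)^{m-1}g_m$. Their values $v_n$ and $v_\lambda$ have a common limit $v$ as $n\to+\infty$ and $\lambda\to0$ \cite{BK76}.

The limit value says how much good play earns, but not what it looks like. Sorin, Venel and Vigeral \cite{SVV10} proved that for a single decision-maker whose values converge uniformly, \textit{every} $\eps$-optimal play of a long problem has earned $tv$, up to $3\eps$, after a fraction $t$ of the duration. This is the \textit{constant payoff property}. They also showed that the statement fails in a two-player game with countably many states. For finite games, the property holds for all exactly optimal strategies of the discounted game \cite{COZ21}. In absorbing games, limit trajectories of payoffs and occupation measures were studied for stationary strategies in \cite{SV20}, and general evaluations were treated in \cite{OB20}. For the $n$-stage game, Ragel and Ziliotto \cite{RZ24} constructed an asymptotically optimal Markov profile with a constant payoff. They asked whether every asymptotically optimal profile has this property.

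A second question has an economic origin. Lehrer and Pauzner \cite{LP99} showed that unequal discount factors create gains from trade in a repeated game, because the less patient player can be served first. They also observed that none of these gains survives in equilibrium when the stage game is zero-sum: a player who has been served has no reason to pay back. A constant payoff leaves nothing to trade, so one may expect the two questions to be related in stochastic games.

This paper shows that they have the same answer when the discount factors are close, and gives that answer game by game. We first describe the limit trajectories of \textit{all} asymptotically optimal profiles, up to a public lottery, by a linear system (Theorem \ref{thm:traj}). The system allows the expected limit value to drift in only one way, through transitions that each player can veto. A \textit{loan} is such a transition together with a way of compensating, in stage payoffs, the player whom it harms. If the game has no loan, every pair of $\eps$-optimal strategies of a long game has a constant payoff up to $O(\eps\ln(1/\eps))$. If it has one, some asymptotically optimal profile has a non-constant payoff (Theorem \ref{thm:cp}). The second case occurs for an open set of payoffs in an absorbing game.

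We then let the players discount differently, with a fixed ratio between their discount factors. A loan to the less patient player yields approximate equilibria that benefit both players, whatever the ratio. Without such a loan there are no gains in the limit, provided that the ratio is close to one (Theorem \ref{thm:trade}). In an example with public randomization, the gains are achieved by an exact subgame-perfect equilibrium.

The proofs adapt tools from non-zero-sum games. Communicating sets, unilateral and joint exits, and the statistical control of rare actions come from Vrieze and Thuijsman \cite{VT89}, Solan \cite{S99} and Vieille \cite{V00}. Our decomposition of the state space is a variant of the one used for Markov decision processes \cite{RV91}. Strategies that react to a running account go back to \cite{BF68,MN81}. The main difficulty is the converse: one has to prove that arbitrary history-dependent strategies can do nothing beyond these simple patterns. To exclude trade, the error in this statement must also be linear in the players' distance from the value.

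Section \ref{sec:model} presents the model and the results, and Section \ref{sec:prelim} the tools shared by the proofs. The three theorems are proved in Sections \ref{sec:traj}, \ref{sec:cp} and \ref{sec:trade}. Section \ref{sec:persp} lists open questions.

\section{Model and Main Results}\label{sec:model}

\subsection{Stochastic Games}

\paragraph{Model}
The game $\Gamma$ has a finite state space $\Omega$, finite action sets $I$ and $J$, a payoff function $g:\Omega\times I\times J\to[-1,1]$ and a transition function $q:\Omega\times I\times J\to\Delta(\Omega)$. At stage $m$, both players know the history $h_m=(\omega_1,i_1,j_1,\dots,\omega_m)$ and choose $i_m$ and $j_m$ independently. The payoff is $g_m:=g(\omega_m,i_m,j_m)$, and $\omega_{m+1}$ has law $q(\omega_m,i_m,j_m)$.

\paragraph{Strategies}
A strategy $\sigma$ of Player 1 maps histories to $\Delta(I)$, and a strategy $\rho$ of Player 2 maps them to $\Delta(J)$. We write $x_m:=\sigma(h_m)$ and $y_m:=\rho(h_m)$. Expectation from the initial state $\omega$ is denoted by $\E^\omega_{\sigma,\rho}$, or simply $\E$.

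\paragraph{Evaluations}
The zero-sum games $\Gamma_n(\omega)$ and $\Gamma_\lambda(\omega)$ have payoffs
\[
\gamma_n:=\E\Big[\frac1n\sum_{m=1}^ng_m\Big]\quad\text{and}\quad\gamma_\lambda:=\E\Big[\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m\Big].
\]
Their values $v_n(\omega)$ and $v_\lambda(\omega)$ converge to $v(\omega)$ \cite{BK76}. A strategy is \textit{$\eps$-optimal} if it guarantees the value up to $\eps$. As in \cite{RZ24}, a sequence $(\sigma_n,\rho_n)_n$ is an \textit{asymptotically optimal profile} if $\sigma_n$ and $\rho_n$ are $\eps_n$-optimal in $\Gamma_n(\omega)$ for all $\omega$, with $\eps_n\to0$. It has the \textit{constant payoff property} if $\E^\omega_{\sigma_n,\rho_n}[\frac1n\sum_{m\le tn}g_m]\to tv(\omega)$ for all $\omega$ and $t\in(0,1)$.

Given an initial state, the \textit{trajectory} of a pair of strategies in $\Gamma_n$ is
\[
Z_n(t):=\E\Big[\frac1n\sum_{m\le tn}\delta_{(\omega_m,i_m,j_m)}\Big]\in\R^{\Omega\times I\times J},\qquad t\in[0,1].
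\]
A \textit{randomized} asymptotically optimal profile is a sequence of finite lotteries over pairs of $\eps_n$-optimal strategies, with $\eps_n\to0$. Its trajectories are averaged over the lottery.

For $\kappa>1$, let $\Gamma_{\kappa\lambda,\lambda}(\omega)$ be the game in which Player 1 maximizes $\gamma_{\kappa\lambda}$ and Player 2 minimizes $\gamma_\lambda$. Thus Player 1 is the less patient one. This game has a stationary equilibrium \cite{F64}. Let $E_\kappa(\omega)$ be the set of limits of $(\gamma_{\kappa\lambda},\gamma_\lambda)$ along sequences of Nash $\eps$-equilibria of $\Gamma_{\kappa\lambda,\lambda}(\omega)$ with $\lambda\to0$ and $\eps\to0$. It is nonempty. Each player can guarantee the value of his own evaluation, so $u^1\ge v(\omega)\ge u^2$ for all $(u^1,u^2)\in E_\kappa(\omega)$.

\subsection{Admissible Trajectories, Loans and Main Results}

A \textit{move} at $\omega$ is a triple $(\omega,x,y)$ with $x\in\Delta(I)$ and $y\in\Delta(J)$. We identify actions with Dirac masses, and extend functions on $\Omega\times I\times J$ bilinearly to moves. For $F:\Omega\to\R$, set
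\[
DF(\omega,i,j):=\sum_{\omega'}q(\omega'|\omega,i,j)F(\omega')-F(\omega),\qquad d:=Dv.
\]
Letting $\lambda\to0$ in Shapley's equation shows that the matrix game $d(\omega,\cdot,\cdot)$ has value $0$.

\begin{definition}
At state $\omega$, the mixed action $x$ is \textit{$\eta$-safe} if $d(\omega,x,j)\ge-\eta$ for all $j$, and $y$ is \textit{$\eta$-safe} if $d(\omega,i,y)\le\eta$ for all $i$. A move is $\eta$-safe if both of its mixed actions are. \textit{Safe} means $0$-safe. We denote by $X(\omega)$ and $Y(\omega)$ the sets of vertices of the two polytopes of safe mixed actions. A move is \textit{basic} if $x\in X(\omega)$ and $y\in Y(\omega)$.
\end{definition}

A \textit{perturbed move} has the form $(\omega,(1-\zeta)x+\zeta i,(1-\zeta)y+\zeta j)$, where $(\omega,x,y)$ is basic, $(i,j)\in I\times J$ and $\zeta\in(0,1)$. The support of its transition does not depend on $\zeta$.

\begin{definition}
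A nonempty set $C\subset\Omega$ is \textit{communicating} if $v$ is constant on $C$, and if every state of $C$ can be reached with positive probability from every state of $C$, in one step or more, by perturbed moves that keep the state in $C$ almost surely. A \textit{component} is a maximal communicating set. The \textit{cells} are the components and the singletons of the remaining states.
\end{definition}

The union of two intersecting communicating sets is communicating, so the cells partition $\Omega$. If $\omega$ lies in a component $C$, let $\pi(\omega,i,j):=1-q(C|\omega,i,j)$. Otherwise, let $\pi(\omega,i,j):=1$. Note that $|d|\le2\pi$.

\begin{definition}
A \textit{rest} is a basic move with $\pi=0$. An \textit{exit} is a move with $\pi>0$ of one of the following kinds:
\begin{itemize}
\item a basic move;
\item a \textit{unilateral exit}: a move $(\omega,i,y)$ or $(\omega,x,j)$ at which $d=0$, where $(\omega,x,y)$ is a rest;
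\item a \textit{joint exit}: a move $(\omega,i,j)$ such that $\pi(\omega,i,y)=\pi(\omega,x,j)=0$ for some rest $(\omega,x,y)$.
\end{itemize}
A \textit{circulation} is a probability $f$ on the rests such that $\sum_sf(s)DF(s)=0$ for all $F:\Omega\to\R$. We write $g(f):=\sum_sf(s)g(s)$, and $f(c)$ for the mass of the rests located in the cell $c$.
\end{definition}

There are finitely many rests $s=(\omega_s,x_s,y_s)$ and exits $e$. Only joint exits can have $d(e)\ne0$. The restriction of a circulation to a component, if nonzero, is a multiple of a circulation.

\begin{definition}
A map $Z$ on $[0,1]$ is an \textit{admissible trajectory} from $\omega$ if
\begin{equation}\label{eq:Z}
Z(t)=\int_0^t\sum_sf_u(s)\,\delta_{\omega_s}\otimes x_s\otimes y_s\;\mathrm du,
\end{equation}
where $(f_t)$ is a measurable family of circulations and, for some nonnegative locally finite measures $N_e$ on $[0,1)$ indexed by the exits,
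\begin{align}
&f_t(c)=\one_c(\omega)+\sum_eN_e([0,t])\,D\one_c(e)&&\text{for every cell $c$ and almost every $t$,}\label{S1}\\
&\sum_{s\text{ in }C}f_t(s)\big(g(s)-v(C)\big)\frac{\mathrm dt}{1-t}+\sum_{e\text{ in }C}d(e)\,N_e(\mathrm dt)=0&&\text{for every component $C$.}\label{S2}
\end{align}
\end{definition}

The number $N_e([0,t])$ is the expected number of uses of $e$ up to time $t$, and \eqref{S1} is the conservation of mass. Equation \eqref{S2} is an identity between measures. It says that inside each component, any excess of stage payoff is repaid at once by a drift of the value.

\begin{definition}
A \textit{loan to Player 1} consists of a component $C$, a circulation $f$ with $f(C)=1$ and $g(f)>v(C)$, and a joint exit $e$ in $C$ with $d(e)<0$. A \textit{loan to Player 2} is defined by reversing both inequalities.
\end{definition}

Once $v$ is known, the existence of a loan is decided by finitely many linear programs. Our main results are the following.

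\begin{theorem}\label{thm:traj}
Fix an initial state $\omega$. For every asymptotically optimal profile, randomized or not, every uniform accumulation point of $(Z_n)$ is an admissible trajectory from $\omega$. Conversely, every admissible trajectory from $\omega$ is the uniform limit of $(Z_n)$ for some randomized asymptotically optimal profile.
\end{theorem}

\begin{theorem}\label{thm:cp}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item There is no loan to either player.
\item Every asymptotically optimal profile has the constant payoff property.
\item There is $K$ such that for all $\eps\in(0,1/2]$, all $n$ large enough, all $\omega$ and all $\eps$-optimal strategies $\sigma,\rho$ in $\Gamma_n(\omega)$,
\[
\sup_{t\in[0,1]}\Big|\E^\omega_{\sigma,\rho}\Big[\frac1n\sum_{m\le tn}g_m\Big]-tv(\omega)\Big|\le K\eps\ln(1/\eps).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:trade}
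\begin{enumerate}[(a)]
\item If there is a loan to Player 1 in the component $C$, then for all $\kappa>1$ and $\omega\in C$, the set $E_\kappa(\omega)$ contains a point with $u^1>v(\omega)>u^2$.
\item If there is no loan to Player 1, there is $\kappa_0>1$ such that $E_\kappa(\omega)=\{(v(\omega),v(\omega))\}$ for all $\kappa\in(1,\kappa_0)$ and all $\omega$.
\end{enumerate}
\end{theorem}

Exchanging the players, we see that every asymptotically optimal profile has a constant payoff exactly when no small difference in patience, in either direction, creates gains in the limit of approximate equilibria.

\begin{remark}
Suppose that at each state the transition is the sum of a term depending on $i$ and a term depending on $j$. This covers games with perfect information and games with switching control. Then $\pi(\omega,i,j)=\pi(\omega,i,y)+\pi(\omega,x,j)-\pi(\omega,x,y)$, so there is no joint exit and no loan.
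\end{remark}

\subsection{An Example}\label{sec:ex}

Consider the following absorbing game. The starred entry leads to a state where the payoff is $-1$ forever, and the other entries leave the state unchanged.
\[
\begin{array}{c|cc}
&\mathsf L&\mathsf R\\\hline
\mathsf T&0&1\\
\mathsf M&-1&0\\
\mathsf B&-1&-1^*
\end{array}
\]
The actions $\mathsf T$ and $\mathsf L$ guarantee $0$ at every stage, so all values are $0$. The rest $(\mathsf T,\mathsf R)$ pays $1$. The pair $(\mathsf B,\mathsf R)$ is a joint exit associated with the rest $(\mathsf T,\mathsf L)$. This is a loan to Player 1, and it persists under small changes of the payoffs. Resting at $(\mathsf T,\mathsf R)$ and using the exit at a uniformly distributed time solves \eqref{S1}--\eqref{S2}. The cumulated payoff at time $t$ is then $t(1-t)$ instead of $0$.

In this game, trade does not rely on the slack of approximate equilibria.

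\begin{proposition}\label{prop:spe}
Add a public randomization device to the game above. For every $\kappa>1$ there is $u>0$ such that, for all small $\lambda$, the game $\Gamma_{\kappa\lambda,\lambda}$ has a subgame-perfect equilibrium with $\gamma_{\kappa\lambda}=\kappa u$ and $\gamma_\lambda=-u$.
\end{proposition}

\begin{remark}\label{rem:far}
The restriction on $\kappa$ in Theorem \ref{thm:trade}(b) cannot be removed. Change row $\mathsf B$ so that it absorbs with probability $1/3$ against both columns. The value is still $0$, and there is no joint exit. Let the players repeat the following cycle: $(\mathsf B,\mathsf L)$ once, then $(\mathsf T,\mathsf R)$ for $\lfloor1/(4\lambda)\rfloor$ stages. After a deviation they play $(\mathsf T,\mathsf L)$ forever. Take $\kappa=3$ and $\lambda$ small. Since $\frac23(1-e^{-3/4})>\frac13$ and $e^{1/4}-1<\frac13$, both players prefer continuing to the payoff $0$, by a fixed margin, at every stage before absorption. This is an equilibrium in which both gain.
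\end{remark}

\subsection{Proof Outline}

\paragraph{Restrictions on the play}
Under near-optimal play, each player's best-reply payoff stays close to $v(\omega_m)$. Hence the mixed actions are almost safe, and the expected number of changes of cell is bounded on any time interval $[0,t]$, $t<1$. Each change is then attributed to an exit. A player never gives up value through an action that makes the state leave by itself, because he could simply omit that action. This gives \eqref{S1}--\eqref{S2}, Theorem \ref{thm:cp}(c) and Theorem \ref{thm:trade}(b).

\paragraph{Construction of strategies}
To use a joint exit $(i,j)$, each player chooses his part of it with a small probability $\zeta$. The actions $i$ and $j$ are then seen about $1/\zeta$ times before they coincide. Each player can therefore check the other's contribution, and the repayment is split into small observable instalments. Each keeps an account, and reverts to optimal play if the account becomes unfavorable.

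\section{Preliminary Results}\label{sec:prelim}

The letter $K$ denotes constants that depend only on $\Gamma$ and may change from line to line.

\subsection{Estimates for One Stage}

By Hoffman's bound \cite{H52}, the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence any $\eta$-safe mixed actions $x,y$ are within $K\eta$ of safe ones, which we denote by $x',y'$. Let $\xi:=1/(2\max_\omega\max\{|X(\omega)|,|Y(\omega)|\})$. Then $x'\ge2\xi x^0$ for some $x^0\in X(\omega)$. We can thus fix $\eta_0\in(0,1)$ so small that:
\begin{enumerate}[(H1)]
\item for every $\eta_0$-safe move $(\omega,x,y)$, there is a basic move $(\omega,x^0,y^0)$ with $x\ge\xi x^0$ and $y\ge\xi y^0$;
\item $\sqrt{\eta_0}\le\xi^2\pi(e)$ for every exit $e$;
\item distinct values of $v$ differ by at least $4\eta_0$.
\end{enumerate}
Let $\chi(\omega,i,j)$ be the probability that the next state $\omega'$ has $v(\omega')\neq v(\omega)$. Let $B$ be the union of the components $C$ that carry a circulation $f$ with $g(f)>v(C)$.

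\begin{lemma}\label{lem:pot}
There are $\psi,\varphi:\Omega\to\R$ such that, at every $\eta$-safe move $(\omega,x,y)$ with $\eta\le\eta_0$,
\[
\pi\le D\psi+K\chi\qquad\text{and}\qquad\one_{\omega\notin B}\,(g-v(\omega))\le D\varphi+K\pi+K\eta.
\]
\end{lemma}

\begin{proof}
Call nonnegative weights $\nu$ on a finite set of moves \textit{invariant} if $\sum\nu\,DF=0$ for all $F$. We use Farkas' lemma in the following form. Let $G$ and $H\ge0$ be functions on this set. If $\sum\nu\,G\le0$ for every invariant $\nu$ carried by $\{H=0\}$, then $G\le DF+KH$ for some $F$ and $K$.

First take the perturbed moves with $\zeta=1-\xi$, with $G=\pi$ and $H=\chi$. A nonzero invariant $\nu$ carried by $\{\chi=0\}$ defines a Markov chain on the states that it charges, and all these states are recurrent. Each recurrent class is communicating, hence contained in a component. So $\pi=0$ on the support of $\nu$, and the first inequality holds at these perturbed moves. By (H1) and bilinearity, it holds at all $\eta_0$-safe moves.

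Next take the basic moves, with $G=\one_{\omega\notin B}(g-v(\omega))$ and $H=\pi$. An invariant $\nu$ carried by the rests is a sum of multiples of circulations carried by single components. Hence $\sum\nu\,G\le0$ by the definition of $B$. The resulting inequality extends to safe moves by bilinearity, and to $\eta$-safe moves with an error $K\eta$.
\end{proof}

Given an $\eta_0$-safe move $(\omega,x,y)$, choose $x^0,y^0$ as in (H1). Writing $a^+$ and $a^-$ for positive and negative parts, define
\begin{gather*}
I^*:=\{i:\pi(\omega,i,y^0)>0\},\qquad J^*:=\{j:\pi(\omega,x^0,j)>0\},\\
\ell:=\sum_{i\in I^*}x(i)\,d(\omega,i,y)^-+\sum_{j\in J^*}y(j)\,d(\omega,x,j)^+.
\end{gather*}
The number $\ell$ is the value that the players give up through actions that can make the state leave by themselves. Since $\pi(\omega,x,y)\ge\xi\pi(\omega,x,y^0)$, and symmetrically, we have
\begin{equation}\label{eq:star}
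x(I^*)+y(J^*)\le K\pi(\omega,x,y).
\end{equation}

\begin{lemma}\label{lem:stage}
Let $(\omega,x,y)$ be $\eta$-safe with $0<\eta\le\eta_0$, and write $\pi=\pi(\omega,x,y)$.
\begin{enumerate}[(a)]
\item There are weights $\nu(e)\ge0$ on the exits at $\omega$, with sum at most $K\pi$, such that for every $F:\Omega\to[-1,1]$ that is constant on cells,
\[
\Big|DF(\omega,x,y)-\sum_e\nu(e)DF(e)\Big|\le K(\sqrt\eta\,\pi+\ell).
\]
\item If no joint exit at $\omega$ has $d<0$, then $d(\omega,x,y)\ge-K\eta\pi-\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $\omega$. If $\pi<\sqrt{\eta_0}$, then $(x^0,y^0)$ is a rest by (H2). In that case we use the decomposition
\begin{equation}\label{eq:dec}
DF(x,y)=\sum_{i\in I^*}x(i)DF(i,y)+\sum_{j\in J^*}y(j)DF(x,j)+\sum_{i\notin I^*,\,j\notin J^*}x(i)y(j)DF(i,j)+O(\pi^2).
\end{equation}
The error comes from the pairs in $I^*\times J^*$, which are counted twice, and is bounded using \eqref{eq:star}. In the third sum, each pair is either a joint exit or satisfies $\pi(i,j)=DF(i,j)=0$.

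(a) Suppose that $\pi\ge\sqrt\eta$. Decompose $x'\otimes y'$ into basic moves, and let $\nu$ be the weights of those that are exits. The rests contribute nothing to $DF$. The total weight is at most $K\pi(x',y')\le K\pi$, and the error is at most $K\eta\le K\sqrt\eta\,\pi$.

Suppose now that $\pi<\sqrt\eta$. The joint exits in \eqref{eq:dec} have total weight at most $K\pi$. Fix $i\in I^*$, and write $y'$ as a convex combination of vertices $\bar y\in Y(\omega)$. All of them satisfy $d(i,\bar y)\le0$. So the vertices with $\pi(x^0,\bar y)>0$ or $d(i,\bar y)<0$ have total weight at most
\[
K\big(\pi(x^0,y')-d(i,y')\big)\le K\big(\pi+\eta+d(i,y)^-\big).
\]
For any other vertex, $(i,\bar y)$ is a unilateral exit or satisfies $DF(i,\bar y)=0$. Multiply by $x(i)$, sum over $I^*$ and use \eqref{eq:star}. The sum over $J^*$ is treated in the same way.

(b) If $\pi\ge\sqrt{\eta_0}$, then $d(x,y)\ge-\eta\ge-K\eta\pi$. Otherwise $d(i,j)\ge0$ whenever $i\notin I^*$ and $j\notin J^*$. If moreover $\pi\le\eta$, then \eqref{eq:dec} with $F=v$ gives
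\[
d(x,y)\ge-\ell-\eta\,y(J^*)-K\pi^2\ge-\ell-K\eta\pi.
\]
There remains the case $\eta<\pi<\sqrt{\eta_0}$. Since $d(x',y)\ge0$,
\[
d(x,y)\ge\sum_i\big(x(i)-x'(i)\big)\,d(i,y).
\]
As $d(i,y)\le\eta$, the terms with $x(i)\le x'(i)$ sum to at least $-K\eta^2\ge-K\eta\pi$. Among the other terms, those with $i\in I^*$ sum to at least $-\ell$. For $i\notin I^*$ we have $d(i,y)\ge-2y(J^*)\ge-K\pi$, so the remaining terms sum to at least $-K\eta\pi$.
\end{proof}

\subsection{Estimates Along the Play}\label{sec:play}

We treat $\Gamma_n$ and $\Gamma_{\kappa\lambda,\lambda}$ together. Player $p$ evaluates the play by $\sum_mr^p_m\lambda^p_mg_m$, where $r^p_m:=\prod_{k<m}(1-\lambda^p_k)$. In $\Gamma_n$ we have $\lambda^p_m=1/(n-m+1)$, and in $\Gamma_{\kappa\lambda,\lambda}$ we have $\lambda^1_m=\kappa\lambda$ and $\lambda^2_m=\lambda$. Continuation payoffs from stage $m$ are divided by $r^p_m$. Let $v^p_m$ be the value of the zero-sum continuation game with Player $p$'s evaluation. We write $\lambda_m$ and $r_m$ for $\lambda^1_m$ and $r^1_m$.

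Fix an initial state and any pair $(\sigma,\rho)$. Let $a_m$ be Player 1's best-reply continuation payoff against $\rho$ at $h_m$, and $b_m$ that of Player 2 against $\sigma$. Then $a_m\ge v^1_m(\omega_m)$ and $b_m\le v^2_m(\omega_m)$ at every history. The \textit{regrets}
\begin{align*}
R^1_m&:=a_m-\E[\lambda^1_mg_m+(1-\lambda^1_m)a_{m+1}\mid h_m,i_m],\\
R^2_m&:=\E[\lambda^2_mg_m+(1-\lambda^2_m)b_{m+1}\mid h_m,j_m]-b_m
\end{align*}
are nonnegative for every choice of $i_m$ and $j_m$.

A \textit{window} is an interval $W=\{M_0,\dots,M\}$ of stages with $\sum_{m\in W}\lambda_m\le1$, and with $M<n$ in the case of $\Gamma_n$. Let $\delta$ be an upper bound on $\lambda^p_m$ and $\|v^p_m-v\|_\infty$ for $p=1,2$ and $M_0\le m\le M+1$. Define
\begin{gather*}
\eta_m:=3\delta+\max_{M_0\le k\le m}\max\big\{|a_k-v(\omega_k)|,\,|b_k-v(\omega_k)|\big\},\qquad\bar\eta:=\eta_{M+1},\\
\Theta:=\E\Big[\bar\eta+\sum_{m\in W}(R^1_m+R^2_m)\Big].
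\end{gather*}
The move $(\omega_m,x_m,y_m)$ is $\eta_m$-safe for all $m\in W$. Indeed, for every action $i$,
\[
v(\omega_m)+d(\omega_m,i,y_m)-\delta\le\E[a_{m+1}\mid h_m,i_m=i]\le a_m+2\delta,
\]
and symmetrically for Player 2.

A stage $m\in W$ is \textit{regular} if $\eta_m\le\eta_0$. This depends only on $h_m$, and the regular stages form an initial segment of $W$. We write $\sum'$ for sums over regular stages. The quantities $\pi_m,d_m,\ell_m,I^*_m$ refer to the move $(\omega_m,x_m,y_m)$.

\begin{proposition}\label{prop:window}
For every window:
\begin{enumerate}[(a)]
\item $\E\sum'\pi_m\eta_m^u\le K\,\E[\bar\eta^u]$ for $u\in\{0,\frac12,1\}$;
\item $\E\sum'\ell_m\le K\Theta$;
\item $\big|\E\sum'\one_C(\omega_m)\big(\lambda_m(g_m-v(C))+d_m\big)\big|\le K\Theta$ for every component $C$;
\item if there is no loan to Player 1, then $\E[a_{M_0}-a_{M+1}]\le K\Theta$.
\end{enumerate}
\end{proposition}

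These bounds also apply to each initial segment of $W$, with the same $\delta$.

\begin{proof}
(a) We have $\E[a_{m+1}-a_m\mid h_m]\le2\lambda_m$ and $0\le1-a_m\le2$. Hence
\[
\E[(a_{m+1}-a_m)^2\mid h_m]\le\E[(1-a_{m+1})^2-(1-a_m)^2\mid h_m]+8\lambda_m.
\]
So for $k\in W$, the sum $\sum_{m=k}^M(a_{m+1}-a_m)^2$ has conditional expectation at most $12$ given $h_k$. By (H3), a change of $v(\omega_m)$ between two consecutive regular stages forces $|a_{m+1}-a_m|\ge2\eta_0$. The conditional expected number of changes of $v$ at regular stages $m\ge k$ is therefore at most $K$. Summing the first inequality of Lemma \ref{lem:pot}, we obtain
\[
\E\Big[\rsum_{m\ge k}\pi_m\,\Big|\,h_k\Big]\le K.
\]
Now write $\eta_m^u$ as $\eta_{M_0}^u$ plus the increments $\eta_k^u-\eta_{k-1}^u$, $M_0<k\le m$. Each increment is nonnegative and depends only on $h_k$, which gives (a).

We will use (a) as follows. If $A_m$ are events with $\P(A_m\mid h_m)\le K\pi_m$ at regular stages, then
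\begin{equation}\label{eq:events}
\E\rsum\one_{A_m}\eta_{m+1}\le\E\rsum\one_{A_m}\eta_m+\E[\bar\eta]\le K\,\E[\bar\eta].
\end{equation}

(b) The definitions of $R^1_m$ and $\eta_m$ give
\[
d(\omega_m,i_m,y_m)^-\le R^1_m+2\,\E[\eta_{m+1}\mid h_m,i_m].
\]
Multiply by the indicator of $\{i_m\in I^*_m\}$, sum, and use \eqref{eq:star} and \eqref{eq:events}. The other half of $\ell_m$ is symmetric.

(c) Let $z_m:=a_m-v(\omega_m)$. Given $h_m$, the variable
\[
\lambda_m(g_m-v(\omega_m))+d_m-\lambda_md_m-\lambda_mz_{m+1}+R^1_m+(z_{m+1}-z_m)
\]
has mean zero. We sum it over the regular stages spent in $C$ and bound the last four terms. We have $\lambda_m|d_m|\le\eta_m\pi_m$ and $\sum\lambda_m|z_{m+1}|\le\bar\eta$, and the regrets are included in $\Theta$. The last term telescopes on each sojourn in $C$, and a sojourn whose last stage is $m$ contributes at most $2\eta_{m+1}$ in absolute value. Every sojourn but the last ends with a departure from $C$, an event of conditional probability $\pi_m$. We conclude by (a) and \eqref{eq:events}.

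(d) Since $(\lambda_m)$ is nondecreasing, summation by parts gives, on any subinterval of $W$,
\begin{equation}\label{eq:abel}
\Big|\sum\lambda_m\big(F(\omega_{m+1})-F(\omega_m)\big)\Big|\le2\delta\|F\|_\infty.
\end{equation}
We also have $\E[a_m-a_{m+1}]=\E[\lambda_m(g_m-a_{m+1})+R^1_m]$, and irregular stages exist with probability at most $\E[\bar\eta]/\eta_0$. Using \eqref{eq:abel} with $F=v$, we get
\[
\E[a_{M_0}-a_{M+1}]\le\E\rsum\lambda_m(g_m-v(\omega_m))+K\Theta.
\]
The stages with $\omega_m\notin B$ contribute at most $K\Theta$, by the second inequality of Lemma \ref{lem:pot}, \eqref{eq:abel} and (a). By (c), the stages with $\omega_m\in B$ contribute at most $K\Theta-\E\sum'\one_B(\omega_m)d_m$. Since there is no loan to Player 1, Lemma \ref{lem:stage}(b) applies in $B$ and gives $-d_m\le K\eta_m\pi_m+\ell_m$. We conclude by (a) and (b).
\end{proof}

In $\Gamma_n$ we have $r_m=(n-m+1)/n$, and we use the intervals $W_l:=\{m:2^{-l-1}<r_m\le2^{-l}\}$, $l\ge0$. For fixed $l$ and large $n$, $W_l$ is a window and we can take $\delta=o(1)$.

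\begin{lemma}\label{lem:doob}
Fix $l$ and $\eps\in(0,1/2]$. On $W_l$, we have $\Theta\le K2^l\eps\ln(1/\eps)+o(1)$ as $n\to+\infty$, uniformly over pairs of $\eps$-optimal strategies in $\Gamma_n(\omega)$.
\end{lemma}

\begin{proof}
The process $r_m(a_m-b_m)$ is a nonnegative supermartingale that starts below $2\eps$. Its expected decrease at stage $m$ is $r_m\E[R^1_m+R^2_m]$. For large $n$, we have $r_m\ge2^{-l-2}$ on $W_l$ and at the next stage. So the expected regrets on $W_l$ sum to at most $2^{l+3}\eps$. The value $v_{n-m+1}(\omega_m)$ lies between $b_m$ and $a_m$, so $\bar\eta\le4\delta+\max_m(a_m-b_m)$, the maximum being taken over the same stages. This maximum is at most $2$. By the maximal inequality, it exceeds $u$ with probability at most $2^{l+3}\eps/u$. Integrating over $u\in[\eps,2]$ gives the result.
\end{proof}

\subsection{Enforcing a Plan}

Let $(\sigma,\rho)$ be a pair of strategies. Let $U^1,U^2$ be functions from histories to $[-1,1]$, to be read as the continuation payoffs promised to the players. Define
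\[
\Delta^1_m(i):=r^1_m\Big(\E\big[\lambda^1_mg_m+(1-\lambda^1_m)U^1(h_{m+1})\mid h_m,i_m=i\big]-U^1(h_m)\Big),
\]
and the \textit{account} $A^1_m:=\sum_{k<m}\Delta^1_k(i_k)$. Define $\Delta^2_m(j)$ and $A^2_m$ in the same way, with Player 2's evaluation and actions. Both accounts are functions of $h_m$.

\begin{lemma}\label{lem:account}
Let $\eta>0$ and $M$ satisfy $r^1_{M+1},r^2_{M+1}\le\eta$. Assume that at all histories $h_m$ with $m\le M$, and for all $i,j$,
\[
\Delta^1_m(i)\le\eta,\qquad\Delta^2_m(j)\ge-\eta,\qquad U^1(h_m)\ge v^1_m(\omega_m)-\eta,\qquad U^2(h_m)\le v^2_m(\omega_m)+\eta.
\]
There are strategies $\hat\sigma,\hat\rho$, which follow $\sigma,\rho$ as long as both accounts stay in $[-\eta,\eta]$, with the following properties.
\begin{enumerate}[(a)]
\item Against $\hat\rho$, Player 1's evaluation is at most $U^1(h_1)+4\eta$. Against $\hat\sigma$, Player 2's evaluation is at least $U^2(h_1)-4\eta$.
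\item Suppose that under $(\sigma,\rho)$, both accounts stay in $[-\eta,\eta]$ up to stage $M+1$ with probability at least $1-\eta$. Then $(\hat\sigma,\hat\rho)$ is an $11\eta$-equilibrium, with payoffs within $7\eta$ of $U^1(h_1)$ and $U^2(h_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat\rho$ follow $\rho$ until $A^1_m>\eta$, and then play optimally in the zero-sum continuation game with Player 1's evaluation. Define $\hat\sigma$ symmetrically, with a switch when $A^2_m<-\eta$. If $\tau\le M+1$ is a stopping time before which Player 2 follows $\rho$, then whatever Player 1 does,
\begin{equation}\label{eq:account}
\E\Big[\sum_{m<\tau}r_m\lambda_mg_m+r_\tau U^1(h_\tau)\Big]=U^1(h_1)+\E[A^1_\tau].
\end{equation}
For (a), take for $\tau$ the time of Player 2's switch, capped at $M+1$. Then $A^1_\tau\le2\eta$. The expected payoff from stage $\tau$ on is at most $r_\tau U^1(h_\tau)+2\eta$.

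For (b), take the first time at which an account leaves $[-\eta,\eta]$, capped at $M+1$. Since $|\Delta^1_m|\le2$, we have $\E[A^1_\tau]\ge-3\eta$. The payoff from stage $\tau$ on is at least $r_\tau U^1(h_\tau)-2r_\tau$, and $\E[r_\tau]\le2\eta$. So Player 1 obtains at least $U^1(h_1)-7\eta$. The bounds for Player 2 are symmetric.
\end{proof}

A \textit{plan} is a pair of strategies that may use public lotteries. All lotteries can be drawn before the game starts, so a plan is a random pair of ordinary strategies. Our plans are built from three routines, which depend on a small $\zeta>0$.

\begin{itemize}
\item \textit{Travelling} to a state of the current component $C$. At each other state, play the first perturbed move, with parameter $\zeta$, of a shortest path to the target made of moves that keep the state in $C$. The target is reached in finite expected time.
\item \textit{Resting} according to a circulation $f$ carried by $C$. Draw a state from the marginal of $f$ and travel to it. Then, at each stage, draw a rest at the current state with probability proportional to $f$, and play it. The rest played has law $f$ at each of these stages.
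\item \textit{Attempting} an exit $e$ in the current cell. Travel to its state if necessary.
\begin{itemize}
\item If $e$ is basic, a public lottery declares success with probability $\zeta^2$. In that case $e$ is played, and otherwise no stage is played.
\item If $e=(\omega,i,y)$ is unilateral with rest $(\omega,x,y)$, play $((1-\zeta^2)x+\zeta^2i,\,y)$. Success means that $i$ is chosen. The exits of Player 2 are symmetric.
\item If $e=(\omega,i,j)$ is joint with rest $(\omega,x,y)$, play $((1-\zeta)x+\zeta i,\,(1-\zeta)y+\zeta j)$. Success means that $(i,j)$ is chosen.
\end{itemize}
If $e$ is an exit in several ways, we fix one of them.
\end{itemize}

The following facts are read from the definitions.
\begin{enumerate}[(P1)]
\item All these moves are $2\zeta$-safe.
\item An attempt succeeds with probability $\zeta^2$, and then the next state has law $q(e)$. The state changes cell only at a success.
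\item The variables $d(\omega_m,i_m,y_m)$ and $d(\omega_m,x_m,j_m)$ vanish while travelling or resting. At the decisive stage of an attempt, each has mean $\zeta^2d(e)$ and second moment at most $4\zeta^3$. They count as $0$ if no stage is played.
\end{enumerate}
For instance, at a joint exit $d(\omega_m,i_m,y_m)=\zeta d(e)\one_{i_m=i}$. At a basic move both variables vanish, because $x$ and $y$ are optimal in the matrix game $d(\omega,\cdot,\cdot)$.

\section{Proof of Theorem \ref{thm:traj}}\label{sec:traj}

\subsection{Limit Trajectories Are Admissible}

Suppose that $Z_n\to Z$ along a subsequence. Expectations include the initial lottery, if there is one. By Lemma \ref{lem:doob}, $\Theta\to0$ on each fixed window $W_l$. In particular, irregular stages occur in $W_l$ with vanishing probability.

\Step{1}{Definition of $f$ and $N$}
At stage $m$, decompose $x'_m\otimes y'_m$ into basic moves at $\omega_m$, with weights $\mu_m$. Let $f^n_t:=\E[\mu_{\lceil tn\rceil}]$. At a regular stage, let $\nu_m$ be the weights of Lemma \ref{lem:stage}(a) for $\eta=\eta_m$, and at other stages let $\nu_m:=0$. Set $N^n_e:=\sum_m\E[\nu_m(e)]\,\delta_{m/n}$.

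By Proposition \ref{prop:window}(a), $N^n_e([0,t])$ is bounded in $n$ for each $t<1$. Along a further subsequence, $f^n$ converges to some $f$ in the weak* topology of $L^\infty$, and $N^n_e$ converges vaguely on $[0,1)$ to some $N_e$. Since $(x'_m,y'_m)$ is within $K\eta_m$ of $(x_m,y_m)$, formula \eqref{eq:Z} holds with the sum taken over all basic moves.

By Proposition \ref{prop:window}(a) again, $\frac1n\E\sum_{m\in W_l}\pi_m\to0$. So $f_t$ is carried by the rests for almost all $t$. For any $F$, the sum $\frac1n\E\sum_{m\le tn}DF(\omega_m,i_m,j_m)$ telescopes and tends to $0$. So $f_t$ is a circulation for almost all $t$, and we modify it on a null set to have this for all $t$.

\Step{2}{Passing to the limit}
The errors in Lemma \ref{lem:stage}(a) satisfy, on each window,
\begin{equation}\label{eq:err}
\E\rsum(\sqrt{\eta_m}\,\pi_m+\ell_m)\le K(\sqrt\Theta+\Theta)\longrightarrow0.
\end{equation}
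Apply that lemma to $F=\one_c$. On the irregular stages of a window, the increments of $F(\omega_m)$ telescope to a number in $[-1,1]$, so their expected contribution vanishes. Hence, locally uniformly in $t<1$,
\[
\P(\omega_{\lfloor tn\rfloor+1}\in c)=\one_c(\omega)+\sum_eN^n_e([0,t])\,D\one_c(e)+o(1).
\]
The left-hand side converges weakly to $f_t(c)$. The right-hand side converges at every $t>0$ that is not an atom of some $N_e$. This gives \eqref{S1}.

Similarly, Proposition \ref{prop:window}(c), Lemma \ref{lem:stage}(a) with $F=v$, and \eqref{eq:err} give
\[
\sum_{m\le tn}\frac{\E[\one_C(\omega_m)(g_m-v(C))]}{n-m+1}+\sum_{e\text{ in }C}d(e)\,N^n_e([0,t])\longrightarrow0.
\]
So the measure in \eqref{S2} gives mass zero to $[0,t]$ for almost all $t$, and therefore vanishes.\qed

\subsection{Admissible Trajectories Are Attained}

Let $Z$ be admissible from $\omega$, with data $(f,N)$, and fix $\eta\in(0,1)$. For all large $n$, we construct a lottery over pairs of $5\eta$-optimal strategies in $\Gamma_n(\omega)$ whose trajectory is within $K\eta$ of $Z$. The theorem follows by a diagonal argument, using optimal strategies from the other initial states.

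The construction has parameters $\delta$ and $\zeta$. We let $n\to+\infty$ first, then $\zeta\to0$, then $\delta\to0$. The notation $o(1)$ refers to the first limit. Constants in $O(\cdot)$ may depend on $\Gamma$, $N$ and $\eta$.

\Step{1}{Definition of the plan}
Fix $t_*\in(1-\eta,1-\eta/2)$ at which \eqref{S1} holds, and put $\bar N:=\sum_eN_e([0,t_*])$. Divide $[0,t_*]$ into at most $2/\delta$ intervals $T_0=[0,t_1]$ and $T_k=(t_k,t_{k+1}]$ of length at most $\delta$, such that \eqref{S1} holds at each $t_k$, $k\ge1$. Set $t_0:=0$, and
\[
p_0(c):=\one_c(\omega),\qquad p_{k+1}(c):=f_{t_{k+1}}(c),\qquad\nu_k(e):=N_e(T_k),\qquad\phi_k:=\int_{T_k}f_t\,\mathrm dt.
\]
Write $\nu_k(c)$ for the total weight of the exits located in $c$. By \eqref{S1},
\begin{equation}\label{eq:w}
w_k(c):=p_{k+1}(c)+\nu_k(c)=p_k(c)+\sum_e\nu_k(e)\,q(c|e).
\end{equation}
Equation \eqref{S1} also gives $f_t(c)\le w_k(c)$ for almost all $t\in T_k$. Hence $\phi_k(c)\le|T_k|\,w_k(c)$.

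The plan has one \textit{phase} for each interval $T_k$, and each phase consists of \textit{rounds}. A round of phase $k$ in the cell $c$ goes as follows.
\begin{itemize}
\item The players rest for $\lfloor n\phi_k(c)/w_k(c)\rfloor$ stages, according to the normalized restriction of $\phi_k$ to $c$. This part is empty if $\phi_k(c)=0$.
\item They then make \textit{trials} until one succeeds. A trial draws an exit $e$ in $c$ with probability $\nu_k(e)/w_k(c)$, or the symbol \textit{stop} with probability $p_{k+1}(c)/w_k(c)$, and attempts it. An attempt to stop takes no stage and succeeds with probability $\zeta^2$.
\end{itemize}
After a successful exit, a new round of phase $k$ starts. After a successful stop, phase $k+1$ starts. After the last phase, or after an action outside the prescribed supports, both players use safe mixed actions. By \eqref{eq:w}, rounds only start in cells with $w_k(c)>0$.

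\Step{2}{Frequencies and calendar}
Assume by induction that the first cell of phase $k$ has law $p_k$. By (P2), the cells of its rounds form a Markov chain with substochastic matrix
\[
Q(c,c'):=\sum_{e\text{ in }c}\nu_k(e)\,q(c'|e)/w_k(c).
\]
The vector $w'$ of expected numbers of rounds is the smallest nonnegative solution of $w'=p_k+w'Q$. By \eqref{eq:w}, $w'\le w_k$ and $w_k-w'$ is invariant under $Q$.

Let $S$ be the support of $w_k-w'$. By invariance, the rows of $Q$ indexed by $S$ are probabilities on $S$. Thus $p_{k+1}(S)=0$, and $D\one_S(e)\ge0$ whenever $\nu_k(e)>0$. By \eqref{S1}, $f_t(S)\le p_{k+1}(S)=0$ for almost all $t\in T_k$. In other words, $w'=w_k$ on every cell charged by $p_{k+1}$ or $\phi_k$. So phase $k+1$ starts with law $p_{k+1}$, and
\begin{equation}\label{eq:freq}
\E\Big[\frac1n\sum_{m\text{ in phase }k}\delta_{(\omega_m,i_m,j_m)}\Big]=Z(t_{k+1})-Z(t_k)+o(1).
\end{equation}
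We used that travels and attempts take an expected number of stages that is bounded in $n$. The expected total number of rounds is at most $2/\delta+\bar N$.

Let $\tau_k$ be the sum of $\phi_k(c)/w_k(c)$ over the rounds of phase $k$, and let $L_k$ be the number of successful exits in this phase. Then $\E[\tau_k]=|T_k|$, $\tau_k\le|T_k|(1+L_k)$ and $\sum_k\E[L_k]\le\bar N$. Therefore
\[
\sum_k\E\big|\tau_k-|T_k|\big|=2\sum_k\E\big[(\tau_k-|T_k|)^+\big]\le2\delta\bar N.
\]
Hence there is a random variable $\Xi$ with $\E[\Xi]=O(\delta)+o(1)$, such that every phase $k$ begins and ends within $n\Xi$ stages of $nt_k$. With \eqref{eq:freq}, this shows that the trajectory of the plan is within $O(\delta)+o(1)$ of $Z$ on $[0,t_*]$.

\Step{3}{The accounts stay small}
Take $U^1(h_m)=U^2(h_m)=v(\omega_m)$, so that
\[
\Delta^1_m(i_m)=\frac1n\big(g(\omega_m,i_m,y_m)-v(\omega_m)\big)+\Big(1-\frac mn\Big)d(\omega_m,i_m,y_m).
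\]
For a round of phase $k$ in $c$, set
\[
\alpha:=\sum_{s\text{ in }c}\frac{\phi_k(s)}{w_k(c)}\big(g(s)-v(c)\big),\qquad\beta:=\sum_{e\text{ in }c}\frac{\nu_k(e)}{w_k(c)}\,d(e).
\]
Both vanish if $c$ is not a component. Multiplying \eqref{S2} by $1-t$ and integrating over $T_k$, we get
\begin{equation}\label{eq:bal}
|\alpha+(1-t_k)\beta|\le2\delta\,\nu_k(c)/w_k(c).
\end{equation}
Since $|\alpha|\le2\delta$, this implies $\beta=O(\delta)$.

The resting part of the round adds to the account a variable $\Lambda$ with conditional mean $\alpha+o(1)$, whose partial sums are bounded by $2\delta$. By (P3), the variable $d(\omega_m,i_m,y_m)$ of each trial has conditional mean $\zeta^2\beta$ and second moment at most $4\zeta^3$. The number $G$ of trials in the round is geometric with mean $\zeta^{-2}$. We make two replacements.

First, replace the variable of each trial by $\zeta^2\beta$. Up to $o(1)$, the error is a martingale with total variance at most $4\zeta(2/\delta+\bar N)$, which vanishes with $\zeta$. Second, replace $1-m/n$ by $1-t_k$. The error is at most $\Xi$ times the sum of $|\beta|\zeta^2G$ over all rounds. This sum has expectation $O(1)$, so the error vanishes in probability.

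A round now contributes $\Lambda+(1-t_k)\beta\zeta^2G$. By \eqref{eq:bal}, the absolute values of the conditional means of these contributions have an expected sum of at most $2\delta\bar N+o(1)$. The contribution of a round and its partial sums are bounded by $2\delta+|\beta|\zeta^2G$. The squares of these bounds have expected sum $O(\delta^2)(2/\delta+\bar N)=O(\delta)$.

Let $M:=\lceil(1-\eta)n\rceil$. Since $t_*>1-\eta$, the last phase ends after stage $M$ with probability tending to one. By Doob's inequality, $\max_{m\le M+1}|A^1_m|$ tends to $0$ in probability in the iterated limit. The same argument applies to $A^2$.

\Step{4}{Conclusion}
Choose $\delta$, then $\zeta$, small enough, and let $n$ be large. By (P1), $\Delta^1_m(i)\le2/n+2\zeta\le\eta$ at every history, and likewise $\Delta^2_m(j)\ge-\eta$. Also $\|v_{n-m+1}-v\|_\infty\le\eta$ for $m\le M$. So Lemma \ref{lem:account}(a) applies for \textit{every} outcome of the public lotteries, and yields a pair of $5\eta$-optimal strategies. Only finitely many such pairs arise in $\Gamma_n$.

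By Step 3, the random pair follows the plan up to stage $M$ with probability at least $1-\eta$. By Step 2, its trajectory is within $K\eta$ of $Z$ on $[0,1]$.\qed

\section{Proof of Theorem \ref{thm:cp}}\label{sec:cp}

Statement (c) clearly implies (b).

\Step{1}{(a) implies (c)}
By symmetry, it is enough to bound the cumulated payoff from above. Let $M:=\lfloor tn\rfloor$ and $r:=1-M/n$. If $r\le\eps$, the bound follows from $\gamma_n\le v_n(\omega)+\eps$. Otherwise, $\{1,\dots,M\}$ is a union of initial segments of windows $W_l$ with $2^l\le1/r\le1/\eps$. Proposition \ref{prop:window}(d) and Lemma \ref{lem:doob} give
\[
\E[a_1-a_{M+1}]\le\frac Kr\,\eps\ln(1/\eps)+o(1),
\]
uniformly in $t$. Player 1 could follow $\sigma$ for $M$ stages and then play a best reply. Hence
\[
\E\Big[\frac1n\sum_{m\le M}g_m\Big]\le a_1-r\,\E[a_{M+1}]=(1-r)\,a_1+r\,\E[a_1-a_{M+1}].
\]
Since $a_1\le v_n(\omega)+\eps$, this is at most $tv(\omega)+K\eps\ln(1/\eps)$ for large $n$.

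\Step{2}{(b) implies (a)}
Suppose that there is a loan $(C,f,e)$, say to Player 1, and let $\omega\in C$. The system \eqref{S1}--\eqref{S2} has a solution from every initial state, by Theorem \ref{thm:traj} applied to an accumulation point of the trajectories of optimal strategies. By linearity, it has a solution with initial law $q(e)$. The increasing affine bijection from $[0,1)$ to $[u,1)$ preserves the measure $\mathrm dt/(1-t)$. It therefore carries this solution to one that starts at time $u$.

For $u\in[0,1)$, consider the following data: the circulation $f$ before time $u$, a unit mass for $N_e$ at $u$, and the transported solution from $u$ on. These data satisfy \eqref{S1} from $\omega$. Let $\theta:=(g(f)-v(C))/|d(e)|$, and average the data over $u$ with density $\theta(1-u)^{\theta-1}$. The resulting measures are locally finite and \eqref{S1} still holds. The transported solutions contribute nothing to \eqref{S2}. What remains of that equation, for the component $C$, is
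\[
(1-t)^\theta\big(g(f)-v(C)\big)\frac{\mathrm dt}{1-t}+d(e)\,\theta(1-t)^{\theta-1}\mathrm dt,
\]
which is zero.

We have obtained an admissible trajectory whose cumulated payoff is $tg(f)+o(t)$ as $t\to0$. Fix $t$ at which this payoff exceeds $tv(\omega)$. Theorem \ref{thm:traj} provides a randomized asymptotically optimal profile that attains the trajectory. For each $n$, pick in the lottery a pair with the largest cumulated payoff at time $t$. These pairs form an asymptotically optimal profile without the constant payoff property.\qed

\section{Proof of Theorem \ref{thm:trade} and Proposition \ref{prop:spe}}\label{sec:trade}

\begin{proof}[Proof of Theorem \ref{thm:trade}(a)]
Let $(C,f,e)$ be the loan, and put $\alpha:=g(f)-v(C)>0$ and $\beta:=-d(e)>0$. Choose $\theta$ such that $\alpha<\theta\beta<\kappa\alpha$.

\Step{1}{The promises}
Let $w^1,w^2:\Omega\to[-1,1]$ be the two evaluations of a stationary equilibrium of $\Gamma_{\kappa\lambda,\lambda}$, and let $\bar w^1,\bar w^2$ be their means under $q(e)$. Define
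\[
u^1:=\frac{\kappa g(f)+\theta\bar w^1}{\kappa+\theta},\qquad u^2:=\frac{g(f)+\theta\bar w^2}{1+\theta}.
\]
Since $w^1\ge v_{\kappa\lambda}$ and $w^2\le v_\lambda$, we have as $\lambda\to0$
\begin{equation}\label{eq:gain}
u^1\ge v(C)+\frac{\kappa\alpha-\theta\beta}{\kappa+\theta}-o(1),\qquad u^2\le v(C)-\frac{\theta\beta-\alpha}{1+\theta}+o(1).
\end{equation}

\Step{2}{The plan}
Fix $\eta\in(0,1)$, and let $M$ be the smallest integer with $(1-\lambda)^M\le\eta$. The players repeat the following \textit{cycle}: they rest according to $f$ for $\lfloor\zeta^2/(\theta\lambda)\rfloor$ stages, and then attempt $e$ once. After a success, they play the stationary equilibrium forever. If an action outside the prescribed supports occurs before a success, each player switches to a stationary optimal strategy of the zero-sum game with his opponent's discount factor.

Let $(U^1,U^2)$ be $(u^1,u^2)$ during the cycles, $(w^1,w^2)(\omega_m)$ after a success, and $(v_{\kappa\lambda},v_\lambda)(\omega_m)$ after such a deviation. We check the assumptions of Lemma \ref{lem:account} for small $\zeta$ and $\lambda$. The bounds on $U^1$ and $U^2$ follow from \eqref{eq:gain}, because the state stays in $C$ during the cycles. After a success or a deviation, $\Delta^1_m(i)\le0$. During the cycles, $|\Delta^1_m(i)|\le2\kappa\lambda+2\zeta$ if $i$ is in the prescribed support. For any other $i$, (P1) gives
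\[
\E[v_{\kappa\lambda}(\omega_{m+1})\mid h_m,i_m=i]\le v(C)+2\zeta+o(1),
\]
so that $\Delta^1_m(i)\le2\zeta+o(1)$. The bounds on $\Delta^2_m$ are symmetric.

\Step{3}{The accounts stay small}
Under the plan, the accounts are constant after a success. Consider a cycle that starts at stage $m$. Up to $O(\zeta^4)+o(1)$, its contribution to $A^1$ has conditional mean
\[
r_m\Big(\frac{\kappa\zeta^2}{\theta}\big(g(f)-u^1\big)+\zeta^2\big(\bar w^1-u^1\big)\Big)=0.
\]
Resting contributes $O(\zeta^2)$ and travelling contributes $o(1)$ in quadratic mean. The attempt contributes $O(\zeta)$ with probability $\zeta$, and $o(1)$ otherwise. So the second moment of the contribution is $O(\zeta^3)+o(1)$, and its partial sums are $O(\zeta)+o(1)$.

For fixed $\eta$, at most $O(\zeta^{-2})$ cycles start by stage $M$. By Doob's inequality, $\max_{m\le M+1}|A^1_m|$ tends to $0$ in probability as $\lambda\to0$ and then $\zeta\to0$. The same holds for $A^2$. Hence some outcome of the public lotteries gives a pair of ordinary strategies to which Lemma \ref{lem:account}(b) applies. We obtain an $11\eta$-equilibrium with payoffs within $7\eta$ of $(u^1,u^2)$. Since $\eta$ is arbitrary, \eqref{eq:gain} gives the result.
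\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trade}(b)]
Let $S$ be the supremum of $u^1-u^2$ over all $\omega$ and all $(u^1,u^2)\in E_\kappa(\omega)$. Then $|u^p-v(\omega)|\le S$ for each such point. Fix one of them, and a sequence of $\eps$-equilibria that generates it, with $\eps>0$. Let $\gamma^p_m$ be Player $p$'s continuation payoff at $h_m$. Cut the stages into windows of length $\lfloor1/(\kappa\lambda)\rfloor$, on which we can take $\delta=o(1)$.

The processes $r^1_m(a_m-\gamma^1_m)$ and $r^2_m(\gamma^2_m-b_m)$ are nonnegative supermartingales that start below $\eps$. Their expected decreases are $r^p_m\E[R^p_m]$. On the $l$-th window, with $l$ fixed, the weights $r^p_m$ are bounded away from $0$. So the expected regrets on this window tend to $0$.

Moreover, with probability tending to one, the continuation strategies are $\sqrt\eps$-equilibria at all stages of the window and at the next one. By the definition of $E_\kappa$, their payoffs are then within $S+o(1)$ of $v(\omega_m)$. Hence $\Theta\le S+o(1)$ on each fixed window. By Proposition \ref{prop:window}(d),
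\[
\E[\gamma^1_1-\gamma^1_{m+1}]\le K(1+\kappa\lambda m)\,S+o(1),
\]
uniformly for bounded $\lambda m$. The constant $K$ does not depend on $\kappa$.

Substituting $\kappa\lambda\,\E[g_m]=\E[\gamma^1_m-(1-\kappa\lambda)\gamma^1_{m+1}]$ in the definition of $\gamma_\lambda$ gives the identity
\[
\gamma_{\kappa\lambda}-\gamma_\lambda=\Big(1-\frac1\kappa\Big)\sum_{m\ge1}\lambda(1-\lambda)^{m-1}\,\E[\gamma^1_1-\gamma^1_{m+1}].
\]
In the limit,
\[
u^1-u^2\le\Big(1-\frac1\kappa\Big)KS\int_0^{+\infty}(1+\kappa t)e^{-t}\,\mathrm dt=K\Big(\kappa-\frac1\kappa\Big)S.
\]
Taking the supremum, $S\le K(\kappa-1/\kappa)S$. Since $0\le S\le2$, this forces $S=0$ when $\kappa$ is close enough to $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spe}]
We use self-generation \cite{APS90}, in the coordinates $z=(\gamma_{\kappa\lambda}/\kappa,-\gamma_\lambda)$. Player $p$ maximizes $z_p$. Choose $\vartheta>1$ with $\vartheta^3<\kappa$. Then choose $u>0$ so small that
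\[
\vartheta(1-2\kappa u)>1\quad\text{and}\quad\vartheta^3\alpha<\beta,\qquad\text{where }\alpha:=u+1/\kappa,\quad\beta:=1-u.
\]
Absorption yields the point $(u,u)+(-\alpha,\beta)$. Consider the quadrilateral
\[
P:=\big\{z\in\R_+^2:\ \vartheta z_1+z_2\le(1+\vartheta)u,\ \ z_1+\vartheta z_2\le(1+\vartheta)u\big\}.
\]
Its vertices are $(0,0)$, $(u',0)$, $(0,u')$ and $(u,u)$, where $u':=(1+1/\vartheta)u<2u$. Every point of $P$ is a public lottery over them. By the one-shot deviation principle, it suffices to obtain each vertex as an equilibrium payoff of the one-stage game with continuation payoffs in $P$. Any unspecified continuation in the non-absorbing state is $(0,0)$.

At $(0,0)$, play $(\mathsf T,\mathsf L)$. At $(u',0)$, play $(\mathsf T,\mathsf R)$, which requires the continuation $(u',0)+\lambda(\kappa u'-1,1)+O(\lambda^2)$. At $(0,u')$, play $(\mathsf M,\mathsf L)$, which requires the continuation $(0,u')+\lambda(1,u'-1)+O(\lambda^2)$. Both points lie in $P$ for small $\lambda$, because $\vartheta(1-\kappa u')>1$. In these three cases, a deviating player obtains at most $0$.

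For the vertex $(u,u)$, choose $a,b$ with $\vartheta\alpha<a$, $\vartheta a<b$ and $\vartheta b<\beta$. Fix a small $\zeta>0$. Player 1 mixes $\mathsf T$ and $\mathsf B$ in the proportions $1:\zeta$, and Player 2 mixes $\mathsf L$ and $\mathsf R$ in the same proportions. We choose the continuations so that the total payoffs, current stage included, differ from $(u,u)$ by
\[
\begin{array}{c|cc}
&\mathsf L&\mathsf R\\\hline
\mathsf T&\zeta^2(-b,a)&\zeta(b,-\beta)\\
\mathsf B&\zeta(\alpha,-a)&(-\alpha,\beta)
\end{array}
\]
By the choice of $a$ and $b$, the three non-absorbing entries give interior points of $P$. The required continuations are within $O(\lambda)$ of these points, so they lie in $P$ for small $\lambda$. Each of $\mathsf T$ and $\mathsf B$ gives Player 1 exactly $u$, and $\mathsf M$ gives him at most $0$. Each of $\mathsf L$ and $\mathsf R$ gives Player 2 exactly $u$.
\end{proof}

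\section{Perspectives}\label{sec:persp}

Theorem \ref{thm:trade}(a) produces approximate equilibria, and we have obtained exact ones only in examples. It would be interesting to know which loans can be enforced exactly. We have not determined the set $E_\kappa(\omega)$ when it is not a singleton. Remark \ref{rem:far} shows that for distant discount factors, its description must involve more than loans.

The strategies of Theorem \ref{thm:traj} rely on the observation of past actions, and the description is up to a public lottery. Which admissible trajectories can be generated without the lottery, or by Markov profiles such as those of \cite{RZ24}, remains open.

\end{document}
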